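\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\hY}{\hat Y}
\newcommand{\cut}{\operatorname{cut}}

\title{$k$-means clustering of asymptotically independent extremes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spherical $k$-means clustering of extremes is consistent when the spectral measure has a unique set of optimal centers. For $d$ asymptotically independent variables and $1<k<d$ this uniqueness always fails, because every grouping of the variables into blocks of almost equal size is optimal. We study how the procedure breaks the tie. The rank transformation removes the leading sampling noise, and as a result the procedure consistently selects a grouping from dependence that the spectral measure does not record. The selection is governed by an explicit coefficient which, as the threshold is lowered, moves from the Heffernan--Tawn slope to the Ledford--Tawn coefficient. For Gaussian copulas and $k=d-1$ we characterize all threshold sequences for which the most correlated pair is found. Using the true margins instead of ranks can make the selected pair uniformly random, and using a fixed number $m$ of extremes can make success depend on whether $d$ divides $m$.
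\end{abstract}

\section{Introduction}

When the directions of extreme observations are summarized by a few cluster centers, the centers are often read as a grouping of the variables: two variables belong together if they are large in the same center. Jan{\ss}en and Wan \cite{JW} gave the theoretical basis for such an analysis. They standardize the margins by ranks, apply spherical $k$-means to the largest observations, and prove convergence to the optimal centers of the spectral measure, provided that these are unique.

All three of their data sets point to widespread asymptotic independence. In their summer air pollution data, all five pollutants appear to be asymptotically independent. With four clusters, NO and NO$_2$ share a center, and this is interpreted as identifying the pair that is most prone to joint extremes. However, the spectral measure of five asymptotically independent variables is invariant under permutations, so all ten pairs are equally good and the consistency theorem does not apply. Does the selected pair estimate anything, and if so, what?

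Later theory does not address this question. Fomichov and Ivanovs \cite{FI} study when the optimal centers lie on the faces that support the spectral measure. They observe that under asymptotic independence $k$-means prefers groups of equal size, with no preference among such groupings. Discrete spectral measures are estimated by clustering in \cite{ADS,DTB}, and \cite{BDLT} recovers the finest partition into asymptotically independent blocks. In our situation these targets are the coordinate axes and the partition into singletons. On the other hand, the dependence that remains under asymptotic independence has several descriptions, namely the coefficient of Ledford and Tawn \cite{LT}, hidden regular variation \cite{R02}, the conditional model of Heffernan and Tawn \cite{HT}, and limit sets of sample clouds, which connect the others \cite{N14,NW}. Rank-based estimators of the joint tail are analyzed in \cite{DDFH,LEV}, with a growing number of joint exceedances. To our knowledge none of these descriptions has been related to the output of $k$-means.

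This paper makes two contributions. First, we show that the procedure of \cite{JW} is a consistent selector of residual dependence, even when the sample contains no joint exceedances. Theorem \ref{main} identifies the relevant coefficient. For any spectral measure it shows that a dominant pair of asymptotically independent variables is the first to be merged, and under full asymptotic independence it gives the recovery of entire hidden blocks. Second, we show that this property depends on details of the procedure which are irrelevant to the existing theory, see Theorem \ref{gauss}. It is known that ranks can give a smaller variance than known margins \cite{GS}. Here they make the difference between a consistent answer and a uniformly random one.

Section \ref{back} recalls the procedure and defines the coefficient. Section \ref{mainsec} contains the main result and its proof. Gaussian copulas are treated in Section \ref{gausssec}. The examples in Section \ref{ex} show when the interpretation of \cite{JW} is correct and how it can fail.

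\section{Background}\label{back}

\subsection{Spherical $k$-means and isolated components}

Let $X^1,\dots,X^n$ be i.i.d.\ copies of a vector $X\in\mathbb R^d$, $d\ge3$, with continuous marginal distribution functions $F_i$, and put $Y_i=1/(1-F_i(X_i))$. As in the examples of \cite{JW}, $\|\cdot\|$ is the Euclidean norm. We assume that the law of $Y/\|Y\|$ given $\|Y\|>u$ converges weakly, as $u\to\infty$, to a spectral measure $S$ on $\mathbb S=\{x\in[0,\infty)^d:\|x\|=1\}$. The number $\mu=\int x_i\,S(dx)$ does not depend on $i$. We fix $k\ge2$ and assume that the support of $S$ has more than $k$ points.

Let $l=l_n$ be integers with $l\to\infty$ and $u:=n/l\to\infty$. Put
\[
R_i^t=\#\{s:X_i^s\ge X_i^t\},\qquad \hY_i^t=\frac n{R_i^t},\qquad
\Theta^t=\frac{\hY^t}{\|\hY^t\|},\qquad I_n=\{t:\|\hY^t\|\ge u\}.
\]
The estimator $\hat A$ of \cite{JW} is a measurable global maximizer, over $A=(a_1,\dots,a_k)\in\mathbb S^k$, of
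\[
U_n(A)=\sum_{t\in I_n}\phi_A(\Theta^t),\qquad \phi_A(x)=\max_r\langle a_r,x\rangle .
\]
We say that $i$ and $j$ are \emph{merged}, written $i\sim j$, if the unit vectors $e_i$ and $e_j$ have the same nearest center in $\hat A$. Ties are always broken by the smallest index. This defines a partition $\hat\pi$ of $\{1,\dots,d\}$. We abbreviate ``with probability tending to one'' by w.h.p.

Call $A^*\in\mathbb S^k$ \emph{optimal} if it maximizes $\int\phi_A\,dS$. The empirical law of $(\Theta^t)_{t\in I_n}$ converges weakly in probability to $S$, see the proof of Proposition 3.3 in \cite{JW}. Since $\phi_A(x)$ is Lipschitz in $A$, the normalized objective converges uniformly on the compact set $\mathbb S^k$. Hence, for every $\eps>0$, the event
\begin{equation}\label{omega}
\Omega_n(\eps)=\{\max_r\|\hat a_r-a_r^*\|\le\eps\text{ for some optimal }A^*\}
\end{equation}
occurs w.h.p.

Call component $i$ \emph{isolated} if it is asymptotically independent of every other component. Equivalently, $S(\{e_i\})=\mu$ and $x_i=0$ for $S$-almost all $x\ne e_i$. Call a partition $\pi$ of $\{1,\dots,d\}$ \emph{balanced} if it has $k$ blocks whose sizes differ by at most one, and put $A_\pi=(|B|^{-1/2}\mathbf 1_B)_{B\in\pi}$. The next lemma uses the dual form of the problem from \cite[Corollary 3.4]{FI}. Its last assertion is essentially contained in Section 4 of that paper.

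\begin{lemma}\label{pop}
Let $A^*$ be optimal. For each isolated $i$, exactly one center has a nonzero $i$th entry, and this entry $c_i$ lies in $[d^{-1/2},1]$. For distinct isolated $i,j$ we have $|c_i^{-2}-c_j^{-2}|\le1$, and $c_i=c_j\le2^{-1/2}$ if they share their center. If all components are isolated, the optimal tuples are the $A_\pi$ with $\pi$ balanced.
\end{lemma}

\begin{proof}
Let $C_1,\dots,C_k$ be the nearest-center cells and $V_r=\mu^{-1}\int_{C_r}x\,S(dx)\in[0,1]^d$. Every cell has positive mass, since otherwise moving its center to a support point outside $A^*$ would increase the objective. For any Borel partition of $\mathbb S$, the normalized vectors $V_r$ achieve at least $\mu\sum_r\|V_r\|$, while $A^*$ achieves $\mu\sum_r\langle a_r^*,V_r\rangle$. So $a_r^*=V_r/\|V_r\|$, and the cells maximize $\sum_r\|V_r\|$.

For isolated $i$, the $i$th entry of $V_r$ is $1$ if $e_i\in C_r$ and $0$ otherwise. In the first case $c_i=1/\|V_r\|$. Moving $e_i$ from $C_r$ to $C_s$ cannot increase the sum of the norms. As $\sqrt{x+1}-\sqrt x$ is strictly decreasing, this gives $\|V_r\|^2-1\le\|V_s\|^2$. The assertions follow, because all $A_\pi$ with balanced $\pi$ have the same value when all components are isolated.
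\end{proof}

\subsection{Residual dependence}

We use the standard density condition for limit sets, see \cite{N14,NW}, and impose it only on pairs.

\begin{itemize}
\item[(G)] For $i\ne j$, the pair $(\log Y_i,\log Y_j)$ has a density $f_{ij}$, and $-L^{-1}\log f_{ij}(Lx,Ly)\to g_{ij}(x,y)$ locally uniformly on $(0,\infty)^2$ as $L\to\infty$, where $g_{ij}$ is continuous on $[0,\infty)^2$.
\end{itemize}

The \emph{gauge function} $g_{ij}$ is homogeneous of degree one, and $g_{ij}(x,y)\ge x\vee y$ because the margins are standard exponential. Suppose that
\begin{equation}\label{beta}
\frac{\log l}{\log n}\to\beta\in[0,1],\qquad\text{so that}\qquad \frac{\log n}{\log u}\to b:=\frac1{1-\beta}\in[1,\infty].
\end{equation}
With $\min\emptyset=\infty$, we define
\begin{equation}\label{tau}
\tau_{ij}=\tau_{ij}(\beta)=1\wedge\min\{g_{ij}(x,y)-(x\wedge y):\ x\vee y=1,\ g_{ij}(x,y)\le b\}\in[0,1].
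\end{equation}
Small values mean strong dependence, and independent pairs have $\tau_{ij}=1$. To interpret the definition, note that about $nu^{-g_{ij}(1,z)}$ observations have $(Y_i,Y_j)\approx(u,u^z)$, and that each deviates from the $i$th axis by an angle of about $u^{z-1}$. The constraint excludes events too rare to be observed, so the total deviation should be about $lu^{-\tau_{ij}}$. The function $\tau_{ij}(\cdot)$ is nonincreasing and thus has at most countably many discontinuities.

If the minimum is attained at $(1,1)$, logarithmic asymptotics will not suffice. For a pair $\{p,q\}$, put $v(x)=P(Y_p\wedge Y_q>x)$ and consider the following form of hidden regular variation.

\begin{itemize}
\item[(H)] There is a measure $\nu$ on $(0,\infty)^2$, homogeneous of degree $-1/\eta$ with $\eta\in[1/2,1]$, such that
\[
P(Y_p>ux,\,Y_q>uy)/v(u)\to\nu\big((x,\infty)\times(y,\infty)\big)<\infty,\qquad x,y>0,\ u\to\infty.
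\]
For large $x\vee y$, the density of $(Y_p,Y_q)$ at $(x,y)$ is at most a constant times $v(x\vee y)/(x\wedge y)^2$.
\end{itemize}

Here $\eta$ is the Ledford--Tawn coefficient, and $v$ is regularly varying with index $-1/\eta$. Under (G), the first part of (H) gives $g_{pq}(1,1)\le1/\eta$, and the second gives $g_{pq}(x,y)\ge1/\eta-1+(x\wedge y)$ for $x\vee y=1$. Hence
\begin{equation}\label{LTregime}
\tau_{pq}(\beta)\ge1/\eta-1,\qquad\text{with equality for }\beta\ge1-\eta.
\end{equation}
At the other end, $1-\tau_{ij}(0)$ is the largest $z\le1$ with $g_{ij}(1,z)=1$ or $g_{ij}(z,1)=1$, if there is one. Under the regularity conditions of \cite{NW}, this is the larger of the two Heffernan--Tawn slopes of the pair. We use this last fact only for interpretation.

\section{The main result}\label{mainsec}

A pair is \emph{cut} by a partition $\pi$ if its elements lie in different blocks. Let $\tau(\pi)$ be the minimum of $\tau_{ij}$ over the pairs cut by $\pi$, and let $\tau_{\min}$ be the minimum over all pairs.

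\begin{theorem}\label{main}
Assume (G) and \eqref{beta}, where $\beta\in(0,1]$ is a continuity point of all $\tau_{ij}(\cdot)$.
\begin{itemize}
\item[a)] Let $J$ be a set of isolated components, and let $\{p,q\}\subset J$ be a pair with $\tau_{pq}<\tau_{ij}$ for every other pair $\{i,j\}$ that meets $J$. Suppose that
\begin{itemize}
\item[(i)] $g_{pq}(1,1)>\min\{b,1+\tau_{pq}\}$, or
\item[(ii)] $\{p,q\}$ satisfies (H), and $\lambda_n:=nv(u)$ has no limit point in $(0,\infty)$.
\end{itemize}
Then w.h.p.\ either $p\sim q$ or no two components of $J$ are merged. In particular, $p\sim q$ w.h.p.\ if $|J|>k$.
\item[b)] If all components are isolated and $k$ divides $d$, then w.h.p.\ $\hat\pi$ is balanced and maximizes $\min\{\tau(\pi),2\tau_{\min}\}$ among the balanced partitions $\pi$.
\end{itemize}
\end{theorem}

\begin{remark}
Condition (i) says that the value \eqref{tau} is not attained at $(1,1)$. The restriction on $\lambda_n$ in (ii) cannot be dropped, see Theorem \ref{gauss}. Outside $J$ the spectral measure is unrestricted, and no uniqueness or curvature of the objective is assumed. Part a) can be applied again to $J\setminus\{p,q\}$ if that set has a dominant pair, and so on. It makes no statement about ties between the smallest coefficients.
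\end{remark}

The proof rests on one observation. After the rank transformation, each component reaches the level $u$ exactly $l$ times. If we permute the entries of $\hat A$ within $J$, the leading part of the objective is therefore exactly unchanged, and only the residual dependence matters. We first turn this into a statement about the sample, which needs neither (G) nor (H).

Let $\iota(t)$ be the index of the largest entry of $\hY^t$, which we call the \emph{leading} index. Define
\begin{gather*}
w_{ij}=\sum_{t\in I_n}\Theta_i^t\Theta_j^t,\qquad N_{ij}=\#\{t:\hY_i^t\wedge\hY_j^t\ge u\},\\
M=\#\{t\in I_n:\iota(t)\in J,\ \hY^t_{\iota(t)}<u\}.
\end{gather*}
Up to normalization, $(w_{ij})$ is the empirical second moment matrix of the angles, as in \cite{LR,CT}. Let $\cut(\pi)$ be the sum of $w_{ij}$ over the pairs cut by $\pi$. For $J=\{1,\dots,d\}$ put $T=M+\sum_{i<j}(w_{ij}+N_{ij})$.

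\begin{proposition}\label{sample}
There are $\eps>0$ and $C<\infty$, depending only on $d$, such that the following holds on $\Omega_n(\eps)$.
\begin{itemize}
\item[a)] Let $\{p,q\}$ be a pair in a set $J$ of isolated components. Let $\Xi$ be the sum of $w_{ij}+N_{ij}$ over all other pairs that meet $J$. If
\begin{equation}\label{crit}
w_{pq}>C\,\Xi\qquad\text{and}\qquad 2N_{pq}+5M\le8w_{pq},
\end{equation}
then either $p\sim q$ or no two components of $J$ are merged.
\item[b)] If all components are isolated and $k$ divides $d$, then $\hat\pi$ is balanced and
$\cut(\hat\pi)\le C(\cut(\pi)+T^2/l)$ for every balanced $\pi$.
\end{itemize}
\end{proposition}

\begin{proof}
In this proof $C$ changes from line to line, and $\eps$ is sufficiently small in terms of $d$. Take $A^*$ from \eqref{omega}. By Lemma \ref{pop}, two isolated components are merged exactly when they share a center of $A^*$. If an index set $B$ contains $\iota=\iota(t)$ and $s$ is the normalized projection of $\Theta^t$ onto the coordinates in $B$, then
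\begin{equation}\label{proj}
\|\Theta^t-s\|\le2\sum_{j\notin B}\Theta_j^t\le2\sqrt d\sum_{j\notin B}\Theta_\iota^t\Theta_j^t .
\end{equation}
Let $n_i=\#\{t\in I_n:\iota(t)=i\}$. Since exactly $l$ observations have $\hY_i^t\ge u$,
\begin{equation}\label{counts}
n_i-l=\#\{t\in I_n:\iota(t)=i,\ \hY_i^t<u\}-\#\{t:\iota(t)\ne i,\ \hY_i^t\ge u\}.
\end{equation}

a) Suppose that $p\not\sim q$, but $p'\sim q'$ for distinct $p',q'\in J$. Put $c=c_{p'}=c_{q'}$. Choose a permutation $\varpi$ that fixes all indices outside $J$ and has $\varpi(p)=p'$, $\varpi(q)=q'$. Define $A'$ by $a'_{r,i}=\hat a_{r,\varpi(i)}$, and let $D=\phi_{A'}-\phi_{\hat A}$. The function $D$ is $2$-Lipschitz on $\mathbb R^d$, vanishes at vectors whose entries in $J$ are zero, and satisfies $\sum_{i\in J}D(e_i)=0$. By the optimality of $\hat A$,
\begin{equation}\label{key}
0\ge\sum_{t\in I_n}D(\Theta^t)=\sum_{t\in I_n}\big(D(\Theta^t)-D(e_{\iota(t)})\big)+\sum_{i\in J}(n_i-l)D(e_i).
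\end{equation}

We begin with the last sum. Lemma \ref{pop} gives $c_i\le\sqrt2c_j$ for $i,j\in J$, so $|c_i-c_j|\le(\sqrt2-1)c$. Since $c^{-2}\ge2$, it also gives $c_i\ge\sqrt{2/3}\,c$. Now $D(e_i)$ is within $2\eps$ of $c_{\varpi(i)}-c_i$. Hence $D(e_i)\ge-c/2$ for all $i\in J$, and $D(e_p),D(e_q)\le c/5$. Each observation in the second set of \eqref{counts} is counted in $N_{i\iota(t)}$, and an observation cannot have both leading indices $p$ and $q$. The last sum in \eqref{key} is therefore at least $-cM/2-cN_{pq}/5-C\Xi$.

Next let $s=s_pe_p+s_qe_q\in\mathbb S$ with $s_p\ge s_q$. Using the center of $A'$ nearest to $e_p$, and $1-s_p\le s_q$, we find
\[
\phi_{A'}(s)-\phi_{A'}(e_p)\ge c(s_p+s_q-1)-2\eps s_q .
\]
The center $a$ of $\hat A$ nearest to $e_p$ has $a_q\le\eps$, so $\langle a,s\rangle-\phi_{\hat A}(e_p)\le\eps s_q$. Any other center $a$ of $\hat A$ satisfies
\[
\langle a,s\rangle-\phi_{\hat A}(e_p)\le3\eps+c_qs_q-c_p\le3\eps-c_p(1-\sqrt2s_q)\le3\sqrt2\,\eps s_q,
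\]
because $c_p\ge3\eps$ and $\sqrt2s_q\le1$. Moreover, $s_p+s_q-1=2s_ps_q/(1+s_p+s_q)\ge2(\sqrt2-1)s_ps_q$. Together these bounds give
\[
D(s)-D(e_p)\ge0.82\,c\,s_ps_q ,
\]
and the same holds with $p$ and $q$ exchanged.

If $\iota(t)\in\{p,q\}$, we apply this to the normalized projection $s$ of $\Theta^t$ onto the coordinates $p,q$, for which $s_ps_q\ge\Theta_p^t\Theta_q^t$. By \eqref{proj}, the projections cause a total error of at most $C\Xi$. The terms with $\iota(t)\in J\setminus\{p,q\}$ have total absolute value at most $C\Xi$, again by \eqref{proj}. So do those with $\iota(t)\notin J$, since then $D(e_{\iota(t)})=0$ and $|D(\Theta^t)|\le2\sum_{j\in J}\Theta_j^t$. Finally, the observations with $\iota(t)\notin\{p,q\}$ contribute at most $\Xi$ to $w_{pq}$. Thus \eqref{key} implies
\[
0\ge c\,(0.82\,w_{pq}-0.2\,N_{pq}-0.5\,M)-C\Xi\ge0.02\,c\,w_{pq}-C\Xi .
\]
This contradicts \eqref{crit} if the constant there is large enough.

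b) By Lemma \ref{pop}, $\hat\pi=\{B_1,\dots,B_k\}$ is balanced and $A^*=A_{\hat\pi}$. From \eqref{proj} and \eqref{counts},
\begin{equation}\label{Q}
Q:=\sum_{t\in I_n}\|\Theta^t-e_{\iota(t)}\|\le CT,\qquad |n_i-l|\le T.
\end{equation}
All but $Q/\eps$ of the $\Theta^t$ lie within $\eps$ of $e_{\iota(t)}$, and so have the same nearest center in $\hat A$ as $e_{\iota(t)}$. Hence the sum $V_r$ of the directions assigned to $\hat a_r$ satisfies $\|V_r-l\mathbf 1_{B_r}\|\le CT$. Also $\|V_r\|\le|I_n|\le d^{3/2}l$. Therefore
\[
U_n(\hat A)-U_n(A_{\hat\pi})\le\sum_r\big(\|V_r\|-\langle a_r^*,V_r\rangle\big)
=\sum_{r:V_r\ne0}\frac{\|V_r\|}2\Big\|\frac{V_r}{\|V_r\|}-a_r^*\Big\|^2\le\frac{CT^2}l .
\]
For balanced $\pi$ put $o_\pi(x)=\sum_ix_i-\max_{B\in\pi}\sum_{i\in B}x_i$, so that $\phi_{A_\pi}(x)=\sqrt{k/d}\,(\sum_ix_i-o_\pi(x))$. Since $U_n(\hat A)\ge U_n(A_\pi)$, we obtain $\sum_{t\in I_n}o_{\hat\pi}(\Theta^t)\le\sum_{t\in I_n}o_\pi(\Theta^t)+CT^2/l$. For $x\in\mathbb S$, the sum of $x_ix_j$ over the pairs cut by $\pi$ lies between $o_\pi(x)/k$ and $\sqrt d\,o_\pi(x)$. This proves b).
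\end{proof}

It remains to find the sizes of these statistics. We use the classical ratio bounds \cite{W78}
\begin{equation}\label{ratio}
\kappa_n:=\max_{i,t}\Big(\frac{\hY_i^t}{Y_i^t}\vee\frac{Y_i^t}{\hY_i^t}\Big)=O_P(1),\qquad
\max_{t:R_i^t\ge r_n}\Big|\frac{\hY_i^t}{Y_i^t}-1\Big|=o_P(1)\quad\text{if }r_n\to\infty .
\end{equation}
Both follow from the strong law of large numbers, on writing uniform order statistics as ratios of sums of exponential variables.

We write $Z\lesssim lu^{-a}$ if $Z\le lu^{-a+\eps}$ w.h.p.\ for every $\eps>0$, and define $\gtrsim$ analogously. Let $N_{ij}(\delta)=\#\{t:\hY_i^t\wedge\hY_j^t\ge\delta u\}$. Let $M_{ij}$ count the $t\in I_n$ for which $\hY_i^t<u$ is the largest entry and $\hY_j^t$ is the second largest, so that $M=\sum_{i\in J}\sum_{j\ne i}M_{ij}$. Finally, put $\sigma_{ij}=\min_{h\ne i,j}(\tau_{hi}\vee\tau_{hj})$.

\begin{lemma}\label{size}
Assume (G) and \eqref{beta}.
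\begin{itemize}
\item[a)] $w_{ij}\lesssim lu^{-(\tau_{ij}\wedge\sigma_{ij})}$.
\item[b)] $N_{ij}(\delta)+M_{ij}\lesssim lu^{-\tau_{ij}}$ for each $\delta>0$. If $g_{ij}(1,1)>\min\{b,1+\tau_{ij}\}$, this holds with a strictly larger number in place of $\tau_{ij}$.
\item[c)] If $\beta>0$ is a continuity point of $\tau_{ij}(\cdot)$, $\tau_{ij}<1$, $\sigma_{ij}\ge\tau_{ij}$ and $\sigma_{ij}>0$, then $w_{ij}\gtrsim lu^{-\tau_{ij}}$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $g=g_{ij}$, $\tau=\tau_{ij}$ and $\xi_i^t=\log\hY_i^t/\log u$. By \eqref{ratio}, $\xi_i^t-\log Y_i^t/\log u=o_P(1)$ uniformly in $t$. Consider the number of points $(\xi_i^t,\xi_j^t)$ in a neighborhood of $(x,y)\in(0,\infty)^2$. For $\eps>0$ and all sufficiently small neighborhoods, (G) and the inequalities of Markov and Chebyshev show that this number is w.h.p.
\begin{equation}\label{local}
\begin{cases}
\text{at most }nu^{-g(x,y)+\eps}&\text{in all cases},\\
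\text{zero}&\text{if }g(x,y)>b,\\
\text{at least }nu^{-g(x,y)-\eps}&\text{if }g(x,y)<b.
\end{cases}
\end{equation}
By finite covering, the upper bounds apply to compact subsets of $(0,\infty)^2$ and to their $o(1)$-neighborhoods. At most $nu^{-3}=lu^{-2}$ observations have $\xi_i^t>3$, and these are negligible in every estimate below. By homogeneity and \eqref{tau},
\begin{equation}\label{master}
g(x,y)\ge y+\tau x\qquad\text{if }x\ge1,\ y\le x,\ g(x,y)\le b.
\end{equation}

a) First consider the $t\in I_n$ with $\iota(t)=i$. There are at most $\sqrt d\,l$ of them, they have $\hY_i^t\ge u/\sqrt d$, and $\Theta_i^t\Theta_j^t\le u^{\xi_j^t-\xi_i^t}$. Those with $\xi_j^t\le\delta$ contribute at most $dlu^{\delta-1}$. On $\{1\le x\le3,\ \delta\le y\le x,\ g\le b\}$ we have $y-x-g(x,y)\le-1-\tau$ by \eqref{master}. So \eqref{local} shows that the total contribution is $\lesssim lu^{-\tau}$. The same holds for $\iota(t)=j$. If $\iota(t)=h\notin\{i,j\}$, we use $\Theta_i^t\Theta_j^t\le\min\{\Theta_h^t\Theta_i^t,\Theta_h^t\Theta_j^t\}$ and apply the bound just proved.

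b) By \eqref{master}, $g\ge1+\tau$ on $[1,3]^2\cap\{g\le b\}$. Since $g(x,y)\ge x\vee y$, equality is possible only at $(1,1)$. Both claims for $N_{ij}(\delta)$ now follow from \eqref{local}.

For $M_{ij}$, call $t$ a \emph{candidate} if $u/\sqrt d\le\hY_i^t<u$, and put $\theta_t=1-\hY_i^t/u=(R_i^t-l)/R_i^t$. Every $t$ counted in $M_{ij}$ is a candidate with $(\hY_i^t)^2+d(\hY_j^t)^2\ge u^2$. Thus
\begin{equation}\label{shell}
\theta_t\le d\,(\hY_j^t/u)^2\ \text{ if $t$ is counted},\qquad
\#\{\text{candidates with }\theta_t\le\theta\}\le\sqrt d\,l\theta .
\end{equation}
In particular, at most $d^{3/2}lu^{2\delta-2}$ counted observations have $\xi_j^t\le\delta$. Consider next those with $\xi_j^t$ in a small neighborhood of $z\in[\delta,1]$. If $g(1,z)>b$, there are w.h.p.\ none. Otherwise, condition on $(Y_i^t)_{t\le n}$. By \eqref{shell}, at most $lu^{2z-2+\eps}$ candidates are eligible, and they have $Y_i^t=u^{1+o_P(1)}$ uniformly. By (G), each has conditional probability at most $u^{1-g(1,z)+\eps}$ that $\log Y_j^t/\log u$ is close to $z$. Markov's inequality and finite covering give $M_{ij}\lesssim lu^{-\tau'}$, where
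\[
\tau'=2\wedge\min\{g(1,z)-z+(1-z):0\le z\le1,\ g(1,z)\le b\}.
\]
We have $\tau'\ge\tau$, and equality requires $g(1,1)=1+\tau\le b$.

c) Fix $\delta\in(0,1)$ and note that $(1+\delta)\sigma_{ij}>\tau$. By continuity, after exchanging $i$ and $j$ if necessary, there is $z\in(0,1]$ with
\[
g(1,z)<b,\qquad g(1,z)-z<\min\{\tau+\delta,\ 1,\ (1+\delta)\sigma_{ij}\}.
\]
For small $\eps<\delta\wedge z$, \eqref{local} yields w.h.p.\ at least $nu^{-g(1,z)-\eps}$ observations with $1<\xi_i^t<1+\eps$ and $|\xi_j^t-z|<\eps$. They all belong to $I_n$. We must check that they are not dominated by a third component $h$. Choose $j'\in\{i,j\}$ with $\tau_{hj'}\ge\sigma_{ij}$. By \eqref{local} and \eqref{master} for the pair $(h,j')$, w.h.p.\ at most $nu^{-z-(1+\delta)\sigma_{ij}+2\eps}+nu^{-3}$ of them have $\xi_h^t\ge1+\delta$. For small $\eps$ this is a vanishing fraction. Each remaining observation has $\Theta_i^t\Theta_j^t\ge d^{-1}u^{z-1-3\delta}$. Hence $w_{ij}\ge(2d)^{-1}lu^{-\tau-5\delta}$ w.h.p.
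\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
a) Let $\{i,j\}\ne\{p,q\}$ with $i\in J$, and let $h\ne i,j$. Either $\{h,i\}\ne\{p,q\}$, or $h\in J$ and $\{h,j\}\ne\{p,q\}$. In both cases $\tau_{hi}\vee\tau_{hj}>\tau_{pq}$, so $\sigma_{ij}>\tau_{pq}$. Also $\sigma_{pq}>\tau_{pq}$ and $\tau_{pq}<1$. By Lemma \ref{size} there is $\tau^+>\tau_{pq}$ such that, for all other pairs $\{i,j\}$ meeting $J$ and all $\delta>0$,
\begin{equation}\label{sep}
w_{pq}\gtrsim lu^{-\tau_{pq}},\qquad w_{ij}+N_{ij}(\delta)+M_{ij}\lesssim lu^{-\tau^+}.
\end{equation}
This gives the first inequality in \eqref{crit} w.h.p. Under (i), Lemma \ref{size} b) gives the second, and Proposition \ref{sample} applies.

Now assume (ii). Passing to subsequences, we may assume that $\lambda_n\to0$ or $\lambda_n\to\infty$. We first bound the part of $M_{pq}$ with $\hY_q^t\le\delta u$. By \eqref{ratio}, w.h.p.\ all candidates have $Y_p^t\in[u/d,2u]$. Let $\kappa_n\le\kappa$ and $\delta\le1/(d\kappa)$. By \eqref{shell}, a counted observation then has
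\[
\theta_t\le d\delta^2,\qquad \kappa^{-1}u\sqrt{\theta_t/d}\le Y_q^t\le u/d .
\]
By (H), the conditional density of $Y_q$ at $y\le u/d$, given $Y_p=x\in[u/d,2u]$, is at most $Cu^2v(u)y^{-2}$. So, given $(Y_p^t)_{t\le n}$, the expected number of candidates satisfying the last display is at most
\begin{equation}\label{axis}
C\kappa uv(u)\sum_{t:\theta_t\le d\delta^2}\theta_t^{-1/2}
\le C\kappa uv(u)\sqrt d\,l\int_0^{d\delta^2}\theta^{-1/2}d\theta= C'\kappa\delta\lambda_n .
\end{equation}
The same holds for $M_{qp}$. Since $N_{pq}(\delta)=O_P(\lambda_n)$ by \eqref{ratio} and regular variation, we obtain, for any behavior of $\lambda_n$,
\begin{equation}\label{Olambda}
N_{pq}+M_{pq}+M_{qp}=O_P(\lambda_n).
\end{equation}
If $\lambda_n\to0$, these integers vanish w.h.p., and \eqref{crit} follows from \eqref{sep}.

Let $\lambda_n\to\infty$, and put $y^t=(\hY_p^t,\hY_q^t)/u$. By \eqref{LTregime}, $\lambda_n=lu^{1-1/\eta+o(1)}\ge lu^{-\tau_{pq}-o(1)}$, so the second quantity in \eqref{sep} is $o_P(\lambda_n)$. For each $\delta'>0$, all but $o_P(\lambda_n)$ of the observations with $\|y^t\|\ge d^{-1/2}$ therefore have their other $d-2$ entries below $\delta'u$. Furthermore, $\lambda_n^{-1}$ times the counting measure of the $y^t$ converges weakly in probability to $\nu$ on each $(\delta,\infty)^2$. This follows from Chebyshev's inequality for upper quadrants and from \eqref{ratio}.

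Write $\nu(\|y\|>r,\ y/\|y\|\in\cdot)=r^{-1/\eta}H(\cdot)$, and let $s_\vee$ and $s_\wedge$ be the larger and smaller entry of a vector $s$. Let first $\delta'\to0$ and then $\delta\to0$, using \eqref{axis} near the axes. We get
\begin{align*}
N_{pq}/\lambda_n&=\int s_\wedge^{1/\eta}\,dH+o_P(1)=1+o_P(1),\\
M/\lambda_n&\le\nu(y_\vee\le1\le\|y\|)+o_P(1)=\int(1-s_\vee^{1/\eta})\,dH+o_P(1),
\end{align*}
and $w_{pq}/\lambda_n$ exceeds w.h.p.\ every number smaller than $\int s_\vee s_\wedge\,dH\in(0,\infty]$. Because $1\le1/\eta\le2$,
\[
s_\wedge^{1/\eta}\le\sqrt2\,s_\vee s_\wedge,\qquad 1-s_\vee^{1/\eta}\le s_\wedge^2\le\min\{s_\vee s_\wedge,\ s_\wedge^{1/\eta}\}.
\]
In particular the bound on $M/\lambda_n$ is finite. Since $2\sqrt2+5<8$, the second inequality in \eqref{crit} holds w.h.p.

b) If $\pi$ cuts $\{i,j\}$, it cuts $\{h,i\}$ or $\{h,j\}$ for every other $h$, so $\sigma_{ij}\ge\tau(\pi)$. Lemma \ref{size} therefore gives $\cut(\pi)\lesssim lu^{-\tau(\pi)}$ and $T\lesssim lu^{-\tau_{\min}}$. Let $\tau^*$ be the maximum in the statement. By Proposition \ref{sample} b), $\cut(\hat\pi)\lesssim lu^{-\tau^*}$. A balanced $\pi$ that is not a maximizer has $\tau_{\min}\le\tau(\pi)<\tau^*\le1\wedge2\tau_{\min}$, and thus $0<\tau(\pi)<1$. Lemma \ref{size} c), applied to a cut pair attaining $\tau(\pi)$, gives $\cut(\pi)\gtrsim lu^{-\tau(\pi)}$. Hence $\hat\pi\ne\pi$ w.h.p.
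\end{proof}

\section{Application to Gaussian copulas}\label{gausssec}

Let $X$ be Gaussian with standard margins and correlations $\rho_{ij}\in(-1,1)$. All components are isolated, so $2\le k<d$. For a pair with correlation $\rho$, (G) holds with $g(x,y)=(x+y-2\rho\sqrt{xy})/(1-\rho^2)$. From
\[
g(1,z)-z=\frac{(1-\rho\sqrt z)^2}{1-\rho^2},\qquad g(1,z)=1+\frac{(\sqrt z-\rho)^2}{1-\rho^2}
\]
we find $\tau=1$ for $\rho\le0$, and for $\rho>0$
\begin{equation}\label{taugauss}
\tau(\beta)=\begin{cases}\big(\sqrt{1-\rho^2}-\rho\sqrt{\beta/(1-\beta)}\big)^2,&\beta\le(1-\rho)/2,\\[2pt]
(1-\rho)/(1+\rho),&\beta\ge(1-\rho)/2.\end{cases}
\end{equation}
This is positive, continuous in $\beta$ and strictly decreasing in $\rho$.

Suppose for example that the variables form $k$ blocks of equal size, with a common positive correlation inside the blocks that exceeds all correlations between blocks. Every other balanced partition has $\tau(\pi)=\tau_{\min}$. By Theorem \ref{main} b), $\hat\pi$ recovers the blocks w.h.p.\ for every $\beta\in(0,1]$, although $S$ is the same as for independent variables.

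For a single dominant pair we can be more precise. We also treat two variants of the procedure. The second is the selection rule used in the data examples of \cite{JW}.

\begin{theorem}\label{gauss}
Let $k=d-1$, and let $\rho=\rho_{pq}>0$ be strictly larger than all other correlations. Put $\lambda_n=nP(Y_p\wedge Y_q>n/l)$.
\begin{itemize}
\item[a)] For any sequence with $l\to\infty$ and $l/n\to0$, we have $P(p\sim q)\to1$ if and only if $\lambda_n$ has no limit point in $(0,\infty)$.
\item[b)] Suppose that the true $Y^t$ are used in place of the $\hY^t$, that \eqref{beta} holds, and let $\beta^*=2(1-\rho)/(3-\rho)$. If $\beta>\beta^*$, then $P(p\sim q)\to1$. If $\beta<\beta^*$, then $P(i\sim j)\to\binom d2^{-1}$ for every pair $\{i,j\}$.
\item[c)] Suppose that $I_n$ is replaced by the $m$ observations with largest $\|\hY^t\|$, where $m\to\infty$ and $\log m/\log n\to\beta<(1-\rho)/2$. Then $P(p\sim q)\to1$ along the $n$ for which $d$ divides $m$, and $P(p\sim q)\to0$ along all other $n$.
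\end{itemize}
\end{theorem}

\begin{remark}
By a), the procedure succeeds both when joint exceedances are numerous and when they are absent, but not in between. In c), the observations left over after division by $d$ go to the most dependent components. This makes their axes heavier, and $k$-means merges the lightest axes.
\end{remark}

\begin{proof}[Proof of Theorem \ref{gauss}]
We start with three facts.

\emph{The pair $\{p,q\}$ satisfies (H).} The convergence in (H) holds with limit $(xy)^{-1/(1+\rho)}$ and $\eta=(1+\rho)/2$, see \cite{LT,DDFH}. The density of $(Y_p,Y_q)$ is $\gamma(x,y)/(xy)^2$, where
\[
\gamma(x,y)=(1-\rho^2)^{-1/2}\exp\Big(\frac{2\rho z_xz_y-\rho^2(z_x^2+z_y^2)}{2(1-\rho^2)}\Big)
\]
and $z_x$ is the upper $1/x$ quantile of the standard normal law. For $y\le x$ and $z_x\ge1$,
\[
\log\frac{\gamma(x,x)}{\gamma(x,y)}\ge\frac{\rho z_x(z_x-z_y)}{1+\rho}\ge\frac\rho4\log\frac xy ,
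\]
because the normal hazard rate is at most $2z_x$ on $(-\infty,z_x]$. For large $x$, $\gamma$ increases in both arguments on $[x,2x]^2$, so $v(x)\ge\gamma(x,x)/(4x^2)$. Hence
\begin{equation}\label{dens}
\gamma(x,y)/(xy)^2\le4v(x)\,y^{-2}(y/x)^{\rho/4}\qquad\text{for $y\le x$ and large $x$.}
\end{equation}

\emph{A single observation.} Let $t$ be the observation with $R_i^t=l$, or the one with $R_i^t=l+1$. Then $X_i^t=(1+o_P(1))\sqrt{2\log u}$ and $X_j^t=\rho_{ij}X_i^t+O_P(1)$. With \eqref{ratio} this gives
\begin{equation}\label{conc}
\hY_j^t=u^{(\rho_{ij}\vee0)^2+o_P(1)},\qquad j\ne i.
\end{equation}

\emph{Light axes are merged.} For each version of the procedure, define $n_i$ and $Q$ as in the proof of Proposition \ref{sample}, and put $\Delta=\max_in_i-\min_in_i$. For all $A$, $U_n(A)$ is within $Q$ of $\sum_hn_h\phi_A(e_h)$. Among the $A$ for which $e_i$ and $e_j$ share their nearest center, the maximum of this sum is $|I_n|-n_i-n_j+(n_i^2+n_j^2)^{1/2}$. Since $0\le(x^2+y^2)^{1/2}-(x+y)/\sqrt2\le(x-y)^2/(x+y)$, it follows that
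\begin{equation}\label{light}
i\sim j\quad\Longrightarrow\quad n_i+n_j\le\min_{i'\ne j'}(n_{i'}+n_{j'})+C\big(Q+\Delta^2/\min_hn_h\big).
\end{equation}

a) For sufficiency, pass to a subsequence along which \eqref{beta} holds. If $\beta>0$, apply Theorem \ref{main} a) with $J=\{1,\dots,d\}$. Its proof uses $\beta>0$ only for the lower bound in \eqref{sep}. For $\beta=0$ that bound follows from \eqref{conc}, since $l=u^{o(1)}$ and $\tau_{pq}(0)=1-\rho^2$.

For necessity, let $\lambda_n\to\lambda\in(0,\infty)$ along a subsequence. Then $\beta=(1-\rho)/2$ and $lu^{-\tau_{pq}}=u^{o(1)}$, so the second quantity in \eqref{sep} is $o_P(1)$. By (H) and \eqref{ratio}, the points $y^t=(\hY_p^t,\hY_q^t)/u$ converge on each $(\delta,\infty)^2$ to a Poisson process with intensity $\lambda\nu$. Put
\[
Z_n=\sum_t(y_\wedge^t/y_\vee^t)\,\mathbf 1\{y^t_\vee\ge d^{-1/2}\},
\]
so that $Q\le CZ_n+o_P(1)$ by \eqref{proj}. On $\{\kappa_n\le\kappa\}$, by \eqref{dens} and Karamata's theorem, the terms with $y_\wedge^t/y_\vee^t\le\delta$ have total expectation at most
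\[
C_\kappa\delta^{\rho/4}\,n\int_{u/(\kappa\sqrt d)}^\infty v(x)\,\frac{dx}x\le C'_\kappa\delta^{\rho/4}.
\]
Thus $Z_n$ converges, jointly with the points, to the corresponding sum $Z<\infty$ over the Poisson process.

Fix $\eps>0$. For small $\delta<\eps/2$, with probability at least $1/2$ the Poisson points with $y_\wedge/y_\vee\le\delta$ avoid $[1,\infty)^2$ and contribute less than $\eps/2$ to $Z$. The other points entering $Z$ form an independent finite Poisson process with positive density. With positive probability it consists of a single point, which has $y_p<1<\|y\|$ and $y_q/y_p<\eps/2$. Hence, with probability bounded away from zero, we have $Q\le2C\eps$, all $N_{ij}$ vanish, $n_p\ge l+1$, and $n_h=l$ for $h\ne p,q$. Moreover $\Delta=O_P(1)$ by \eqref{counts} and \eqref{Olambda}. For small $\eps$, comparing $\{p,q\}$ with $\{h,q\}$ in \eqref{light} excludes $p\sim q$.

b) Let $l_i=\#\{t:Y_i^t\ge u\}$. By the central limit theorem and asymptotic independence, the variables $(l_i-l)/\sqrt l$ converge jointly to independent standard normal variables. The event \eqref{omega} still occurs w.h.p. Lemma \ref{size} and the estimates in the proof of Theorem \ref{main} remain valid, because \eqref{ratio} is now trivial and the deterministic bounds on numbers of observations, including the one in \eqref{shell}, hold in expectation. The only other change is that $l_i$ replaces $l$ in \eqref{counts}.

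By \eqref{taugauss}, $(1-\beta)\tau_{pq}(\beta)-\beta/2$ is strictly decreasing and vanishes at $\beta^*$. If $\beta>\beta^*$, then $\lambda_n\to\infty$ and $w_{pq}/\sqrt l\to\infty$ in probability. The additional term $\sum_i(l_i-l)D(e_i)=O_P(\sqrt l)$ in \eqref{key} is then negligible, and $p\sim q$ w.h.p. If $\beta<\beta^*$, then $T=o_P(\sqrt l)$, so $Q=o_P(\sqrt l)$ and $n_i=l_i+o_P(\sqrt l)$. At least one pair is merged. By \eqref{light}, w.h.p.\ it can only be the pair with the two smallest $l_i$, and this pair is asymptotically uniform.

c) Write $m=dl+r$ with $0\le r<d$. For $\beta<(1-\rho)/2$, \eqref{taugauss} gives $(1-\beta)\tau_{pq}(\beta)>\beta$. By Lemma \ref{size}, $T=o_P(1)$ for both $l$ and $l+1$. So w.h.p.\ the corresponding sets $I_n$ consist of exactly $l$ and $l+1$ observations per leading index. If $r=0$, the $m$ largest observations form the first set, and a) applies because $\lambda_n\to0$.

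If $r>0$, they form the first set together with $r$ of the $d$ observations $t_i$ defined by $R_i^{t_i}=l+1$, namely those with the largest $\sum_{j\ne i}(\hY_j^{t_i})^2$. By \eqref{conc}, $t_p$ and $t_q$ come first w.h.p. As $d\ge3$ and $1\le r\le d-1$, it follows that $n_p+n_q\ge\min_{i\ne j}(n_i+n_j)+1$. Since $Q=o_P(1)$ and $\Delta=1$, \eqref{light} excludes $p\sim q$ w.h.p.
\end{proof}

\section{Examples}\label{ex}

We return to the question of whether, under asymptotic independence and with $k=d-1$, the merged pair is the one most likely to be jointly extreme. In the setting of Theorem \ref{main} the answer is yes if all pairs satisfy (H), one pair has a strictly largest coefficient $\eta$, and $\beta>1-\eta$. This follows from \eqref{LTregime}, since then $\lambda_n\to\infty$. The next two examples show that the answer can be no in other cases.

Let $g$ be continuous and homogeneous of degree one on $[0,\infty)^2$, with $\min_yg(1,y)=\min_xg(x,1)=1$. Let $(X_3,X_4)$ have density proportional to $e^{-g}$. By Laplace's method, its marginal densities and tails are $e^{-x+o(x)}$. The transformations to exponential margins are therefore $x+o(x)$, with derivatives $e^{o(x)}$. Hence $g_{34}=g$, and $P(Y_3\wedge Y_4>u)=u^{-\min_{x,y\ge1}g(x,y)+o(1)}$. Let $(X_1,X_2)$ be Gaussian with correlation $\rho$ and independent of $(X_3,X_4)$, and take $d=4$, $k=3$. All mixed pairs have $\tau_{ij}=1$. In both examples all components are isolated, so w.h.p.\ exactly one pair is merged.

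\subsection{The selected pair can change with the threshold}

Take $g(x,y)=\sqrt{x^2+y^2}$ and $\rho=2/5$. Then $\tau_{34}=b-\sqrt{b^2-1}$ for $b\le\sqrt2$, and \eqref{taugauss} gives the following values.
\begin{center}
\begin{tabular}{c|ccc}
$l$&$\tau_{12}$&$\tau_{34}$&pair merged w.h.p.\\\hline
$\lfloor n^{1/10}\rfloor$&$0.613$&$0.627$&$\{1,2\}$\\
$\lfloor n^{1/5}\rfloor$&$0.513$&$0.500$&$\{3,4\}$
\end{tabular}
\end{center}
The last column follows from Theorem \ref{main} a), whose condition (i) holds because $g_{12}(1,1)=10/7$ and $g_{34}(1,1)=\sqrt2$ exceed $b$. Thus two admissible threshold sequences lead to two different deterministic limits of the set of centers.

\subsection{The selected pair can have rarer joint extremes for every $\beta$}

Take $g(x,y)=\min\{x+y,\max(x,2y)\}$ and $\rho=1/4$. For every $\beta$ we have $\tau_{34}=1/2$, attained at $(1,1/2)$, while $\tau_{12}\ge3/5$. Condition (i) holds because $g(1,1)=2$. So $\{3,4\}$ is merged w.h.p.\ for every $\beta\in(0,1]$, although
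\[
P(Y_3\wedge Y_4>u)=u^{-2+o(1)},\qquad P(Y_1\wedge Y_2>u)=u^{-8/5+o(1)}.
\]
On the logarithmic scale, the selected pair is jointly extreme no more often than two independent variables. It is selected because $Y_4$ is often as large as $\sqrt{Y_3}$ when $Y_3$ is extreme, and these many small angles add up.

\end{document}
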